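# Learning Mixtures of Multinomial Logits From Observed Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a mixture of $k$ multinomial logit models over $n$ items can be learned from choices on slates that the learner does not control. We distinguish two goals: predicting the choice probabilities, and returning a mixture that predicts them. For every fixed $k$, we achieve the first goal in polynomial time, with no assumption on the item weights, the mixing proportions, or the slates. Error $\varepsilon$ in total variation takes time and samples $(n/\varepsilon)^{2^{O(k^2)}}$, whether the slates come from an unknown distribution or from an adaptive adversary. To our knowledge, the best previous bound was $\exp(\tilde O(\sqrt n))$, even for $k=2$. We also show that the second goal is NP-hard already for $k=2$, and that the exponent must grow with $k$ if local pseudorandom generators exist. The main tool is a polynomial of constant degree that exposes every inaccurate forecast, and whose coefficients stay small however far apart the item weights are.

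## 1 Introduction

Many learning systems must predict which option a person will take from those on offer. The standard model for this task is the *multinomial logit (MNL)*, in which each item has a weight and is chosen from the offered *slate* with probability proportional to that weight [18]. A single MNL cannot describe a population with varied tastes, so applications in transportation, retail and recommendation use *mixtures* of MNLs. With enough components, these approximate every random utility model [19].

Such mixtures are usually fitted by local search, and published guarantees cover only special cases. Some let the learner choose the slates and allow two components [5, 24]. Others need rankings or several responses from the same person, together with conditions on the components [15, 21, 22]. A transaction log offers none of this. Its slates were determined by inventory or by an earlier recommender, they may be large and never repeat, and each comes with one anonymous choice.

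We therefore ask *whether a mixture of a constant number of MNLs can be learned in polynomial time from such data*. For one component, the log-likelihood is concave in the log-weights. For two or more, the best assumption-free method we know is polynomial regression, which takes time $\exp(\tilde O(\sqrt n))$ on $n$ items.

We answer the question positively for every fixed number $k$ of components. We start with the online setting, where an adversary picks each slate after seeing the past. The algorithm is a standard one that keeps its forecasts calibrated against low-degree polynomials. Our contribution is to prove that, for a mixture of MNLs, such forecasts must be close to the true probabilities. The obstacle is that ratios of weights are unbounded, and capping them introduces an error that grows with the cap. We remove this error by combining caps at several scales over all subsets of the components.

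The online result gives a learner for i.i.d. slates from any distribution. This learner does not output a mixture, and the degree of its polynomial running time depends on $k$. We show that both features are necessary. Returning an accurate mixture is NP-hard for two components, even if the output may have many more. Under a standard cryptographic assumption, no single exponent of $n$ works for all $k$.

## 2 Related Work

**Learning Mixtures of MNLs:** Chierichetti, Kumar and Tomkins [5] learn uniform mixtures of two MNLs by querying slates of size two and three. Tang [24] treats two components with unequal proportions, subject to an identifiability condition. Oh and Shah [22] allow more components, but use several comparisons per user and nondegeneracy conditions. Hu, Simchi-Levi and Yan [15] use the choice histories of individual customers. For full rankings, Zhao, Piech and Xia [26] study identifiability, and Nguyen and Zhang [21] analyze a spectral method under a generative model for the weights. None of these results applies to single choices on arbitrary slates.

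**Choice Models With Unbounded Weights:** Chierichetti et al. [7] learn a single MNL on all slates from $O(n\log n/\varepsilon^2)$ adaptive queries, with no bound on weight ratios. For general random utility models, the algorithms of [6] query exponentially many slates of size $\Theta(\sqrt n)$. In any random utility model, the probability of choosing a given item is an average of conjunctions of the slate's indicator bits. It is therefore within $\varepsilon$ of a polynomial of degree $O(\sqrt{n\log(1/\varepsilon)})$ [2], which gives the regression bound quoted above. Degree $\Omega(\sqrt n)$ is needed even for one MNL, since one MNL can approximate a conjunction [1].

**Learning Through Calibration:** Our problem is one of learning a probabilistic concept [17]. Kalai [16] learns functions whose sublevel sets are halfspaces, in time polynomial in their Lipschitz constant. After clearing denominators, our choice probabilities have this form in the monomials of degree at most $k$, but their Lipschitz constant is unbounded. Multicalibration [14], its low-degree version [13], and its use as a boosting method [11] supply the principle that calibration against a rich enough class forces accuracy. The forecaster we use is the defensive forecasting method of Vovk, Takemura and Shafer [25]. What is new here is Theorem 4, which shows that polynomials of constant degree with polynomially bounded coefficients are rich enough.

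## 3 Preliminaries

The items are $[n]=\{1,\dots,n\}$, with $n\ge2$. A slate is a nonempty set $S\subseteq[n]$. A *$k$-MNL* has proportions $\alpha_1,\dots,\alpha_k>0$ summing to one, and weights $\theta_{jl}>0$ for $j\in[k]$ and $l\in[n]$. It chooses $i\in S$ with probability

$$f_i(S)=\sum_{j=1}^k\alpha_j\frac{\theta_{ji}}{\sum_{l\in S}\theta_{jl}}. \tag{1}$$

We write $f(S)$ for this distribution. A mixture with fewer components is also a $k$-MNL, since components may be repeated.

There is an equivalent description by rankings. Draw $j$ from $\alpha$, and order the items by sampling without replacement in proportion to $\theta_j$. The first item of $S$ in this ranking has distribution $f(S)$.

We measure error in total variation, $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$, in two settings.

In the *online* setting, the slate $S_t$ of round $t$ may depend arbitrarily on the past. The learner sees $S_t$ and announces a distribution $h_t(S_t)$. It then observes a choice $y_t$ whose conditional distribution is $f(S_t)$. Its error after $T$ rounds is

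$$e_T=\frac1T\sum_{t=1}^T\mathrm{TV}\big(h_t(S_t),f(S_t)\big).$$

In the *passive* setting, the learner receives i.i.d. examples $(S,y)$, where $S$ has an unknown distribution $\mathcal P$ and $y\sim f(S)$. It returns a predictor $h$, whose error is

$$e_{\mathcal P}(h,f)=\mathbb E_{S\sim\mathcal P}\,\mathrm{TV}\big(h(S),f(S)\big).$$

**Definition 1 (Efficient learnability).** For fixed $k$, the class of $k$-MNLs is *efficiently learnable* if some algorithm, for every $k$-MNL $f$, every $\mathcal P$ and all $\varepsilon,\delta\in(0,1)$, returns $h$ with $e_{\mathcal P}(h,f)\le\varepsilon$ with probability at least $1-\delta$. Both the algorithm and the evaluation of $h$ must take time polynomial in $n$, $1/\varepsilon$ and $1/\delta$, independently of $\alpha$, $\theta$ and $\mathcal P$.

For a real polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. Then $\|pp'\|\le\|p\|\,\|p'\|$, and $|p|\le\|p\|$ whenever all variables lie in $[0,1]$. Throughout, we set

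$$R=(2k+3)2^k,\qquad D=R^{k+1}=2^{O(k^2)}.$$

## 4 Online Learning

We forecast each item's probability separately. We first construct a polynomial that correlates with the error of any forecast. We then use a forecaster whose errors correlate with no such polynomial.

### 4.1 Certifying Prediction Errors

In this subsection, $b_j(x)=\sum_{l=1}^n w_{jl}x_l$, for $j\in[k]$, are arbitrary linear forms with nonnegative coefficients. Let

$$X=\{x\in\{0,1\}^n: b_j(x)\ge1\text{ for all }j\},\qquad g(x)=\sum_{j=1}^k\frac1{b_j(x)}.$$

The probability (1) has this form. Fix $i$ and take $w_{jl}=\theta_{jl}/(\alpha_j\theta_{ji})$. If $x$ is the indicator vector of a slate $S\ni i$, then $x\in X$ and $g(x)=f_i(S)$.

**Definition 2 (Certificate).** Let $\gamma\in(0,1)$. A polynomial $\Psi(x,c)$ is a *$\gamma$-certificate* for $g$ if, for all $x\in X$ and $c\in[0,1]$,

$$(c-g(x))\,\Psi(x,c)\ \ge\ |c-g(x)|-3\gamma. \tag{2}$$

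Here $c$ stands for a forecast of $g(x)$. The certificate depends on the unknown weights and appears only in the analysis. It suffices to find a polynomial that detects overestimates and does little harm elsewhere.

**Lemma 1.** *Suppose that a polynomial $W$ satisfies the following on $X\times[0,1]$:*

- *(A) $W\ge1$ whenever $c-g\ge\gamma$;*
- *(B) $(c-g)W\ge-\gamma/2$ everywhere.*

*Then $2W-1$ is a $\gamma$-certificate.*

*Proof.* If $c-g\ge\gamma$, then $2W-1\ge1$ and (2) holds. Otherwise $-(c-g)\ge|c-g|-2\gamma$. Adding $2(c-g)W\ge-\gamma$ gives (2). ∎

A natural candidate is a multiple of $(c-g)\prod_jb_j$, which is a polynomial with the sign of $c-g$. Its coefficients are unbounded, so we cap them. For $K\ge1$, define

$$b_j^{[K]}(x)=\sum_l\min(w_{jl},K)\,x_l.$$

**Lemma 2.** *We have $\|b_j^{[K]}\|\le nK$, and on $X$,*

$$1\le\min(b_j,K)\le b_j^{[K]}\le b_j,\qquad \frac1{b_j}\le\frac1{b_j^{[K]}}\le\frac1{b_j}+\frac1K.$$

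*In particular, $b_j^{[K]}(x)=b_j(x)$ whenever $b_j(x)\le K$.*

*Proof.* Capping only decreases coefficients. If $w_{jl}\le K$ for every $l$ with $x_l=1$, then $b_j^{[K]}(x)=b_j(x)$. Otherwise one term of $b_j^{[K]}(x)$ equals $K$. This proves the first chain of inequalities, and the remaining claims follow. ∎

Capping replaces $g$ by a function $\tilde g\in[g,g+k/K]$. The capped candidate has the wrong sign exactly in the band $g<c<\tilde g$. With two components, the band is narrow enough to be harmless.

**Proposition 3.** *For $k=2$, there is a $\gamma$-certificate of degree at most $4$ and norm $O(n^4/\gamma^8)$.*

*Proof.* Let $K=8n/\gamma^3$, $\tilde b_j=b_j^{[K]}$ and $\tilde g=1/\tilde b_1+1/\tilde b_2$. Put

$$W=\frac{2c}{\gamma^2}\big(c\,\tilde b_1\tilde b_2-\tilde b_1-\tilde b_2\big)=\frac{2c}{\gamma^2}(c-\tilde g)\,\tilde b_1\tilde b_2 .$$

This has the stated degree and norm. If $c-g\ge\gamma$, then $c\ge\gamma$ and $c-\tilde g\ge\gamma/2$, which gives (A).

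If $(c-g)W<0$, then $g<c<\tilde g$. In that case $(c-g)(\tilde g-c)\le1/K^2$ and $c\,\tilde b_1\tilde b_2<\tilde b_1+\tilde b_2\le2nK$. Hence $(c-g)W\ge-4n/(\gamma^2K)=-\gamma/2$, which gives (B). Now apply Lemma 1. ∎

This argument fails for larger $k$. If $k-1$ forms are capped, their product is at least $K^{k-1}$, so the loss inside the band can be of order $K^{k-3}$. Raising the cap no longer helps.

Instead, we multiply by a nonnegative polynomial that nearly vanishes on the band. Inside the band, $c$ is very close to a *partial* sum $\sum_{j\in I}1/b_j$, because the other terms are tiny. An overestimate of $g$, however, is far from every partial sum, because all terms are positive. We therefore include one factor for each subset $I$. The cap and the multiplicity of that factor depend on $|I|$, in such a way that one small factor outweighs all the others. We find this factor by a pigeonhole argument over scales, a familiar device in mixture learning (e.g., [20]).

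**Theorem 4.** *Let $\gamma\in(0,1)$ and $N\ge\max\{n,(k+1)/\gamma\}$. Then $g$ has a $\gamma$-certificate of degree at most $D$ and norm at most $3N^D$.*

*Proof.* For $r=0,\dots,k$, define caps and multiplicities

$$K_r=N^{R^r},\qquad m_r=R^{k-r}.$$

Write $B=N^{R^k}$. Then

$$K_r^{m_r}=B\quad(r\le k),\qquad K_{r+1}^{m_r}=B^R=N^D\quad(r<k). \tag{3}$$

Note that $m_k=1$, while $m_r$ is even for $r<k$.

For $I\subseteq[k]$ with $|I|=r$, define the polynomial

$$P_I=c\prod_{j\in I}b_j^{[K_r]}-\sum_{j\in I}\ \prod_{j'\in I\setminus\{j\}}b_{j'}^{[K_r]}.$$

In particular, $P_\emptyset=c$. On $X$ we have

$$P_I=\Big(c-\sum_{j\in I}\frac1{b_j^{[K_r]}}\Big)\prod_{j\in I}b_j^{[K_r]}. \tag{4}$$

We will apply Lemma 1 to

$$W=\prod_{I\subseteq[k]}(N P_I)^{m_{|I|}}.$$

*Degree and norm.* Each $P_I$ has degree at most $k+1$, so $\deg W\le2^k(k+1)R^k\le D$. The numbers $n$, $k+1$ and $N$ are all at most $K_r$. For $|I|=r$, this gives

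$$\|NP_I\|\le N(k+1)(nK_r)^k\le K_r^{2k+2}. \tag{5}$$

By (3),

$$\|W\|\le\prod_{I\subseteq[k]}K_{|I|}^{(2k+2)m_{|I|}}=B^{(2k+2)2^k}=B^{R-2^k}\le N^D. \tag{6}$$

*Property (A).* Suppose that $c-g(x)\ge\gamma$. For every $I$, with $r=|I|$, Lemma 2 gives

$$c-\sum_{j\in I}\frac1{b_j^{[K_r]}}\ \ge\ c-g-\frac k{K_r}\ \ge\ \gamma-\frac kN\ \ge\ \frac1N.$$

The product of capped forms in (4) is at least one. Hence $NP_I\ge1$ for every $I$, and $W\ge1$.

*Property (B).* Fix $(x,c)\in X\times[0,1]$ with $(c-g)W<0$, since otherwise there is nothing to prove. Let $\tilde g=\sum_j1/b_j^{[K_k]}$, so that $\tilde g\ge g$. Every factor of $W$ other than $NP_{[k]}$ is raised to an even power. Thus $W$ is a nonnegative multiple of $c-\tilde g$, and so

$$g<c<\tilde g. \tag{7}$$

In particular $\tilde g\neq g$. By Lemma 2, some $j$ has $b_j(x)>K_k$.

Consider the increasing sets $I_s=\{j:b_j(x)\le K_s\}$, for $s=0,\dots,k$. We have just shown that $|I_k|\le k-1$. So there is a least $r\in\{0,\dots,k-1\}$ with $|I_{r+1}|\le r$. We also have $|I_r|\ge r$: this is trivial if $r=0$, and follows from minimality otherwise. Consequently

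$$I_r=I_{r+1}=:I,\qquad |I|=r.$$

For $j\in I$ we have $b_j\le K_r$, so $b_j^{[K_r]}=b_j^{[K_k]}=b_j$ at $x$. For $j\notin I$ we have $b_j>K_{r+1}$, so $b_j^{[K_k]}\ge\min(b_j,K_k)\ge K_{r+1}$. Combining these facts with (7),

$$0<c-\sum_{j\in I}\frac1{b_j}<\tilde g-\sum_{j\in I}\frac1{b_j}=\sum_{j\notin I}\frac1{b_j^{[K_k]}}\le\frac k{K_{r+1}}.$$

Substituting into (4) yields

$$|NP_I(x,c)|\le\frac{Nk\,K_r^{\,r}}{K_{r+1}}\le\frac{K_r^{2k+2}}{K_{r+1}}.$$

For this one set $I$, we have improved the bound in (5) by a factor of $K_{r+1}$. Bound all the other factors of $W$ by (5). By (3) and (6),

$$|W(x,c)|\le\frac{B^{R-2^k}}{K_{r+1}^{m_r}}=B^{-2^k}\le\frac1N\le\frac\gamma2.$$

Since $0<c-g\le1$, property (B) follows.

By Lemma 1, $2W-1$ is a $\gamma$-certificate. Its norm is at most $2N^D+1\le3N^D$. ∎

### 4.2 Predicting Choice Probabilities

Let $\varphi(x,c)$ be the vector of all monomials of degree at most $D$ in $x_1,\dots,x_n,c$. Its dimension $d$ satisfies $2\le d\le(n+2)^D$. Algorithm 1 runs defensive forecasting [25] with these features, once for each item.

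> **Algorithm 1: Online Prediction of Choices**
>
> **Input:** the number of items $n$ and the number of components $k$.
>
> Set $V_i=0\in\mathbb R^d$ for every item $i$. In each round $t$:
>
> 1. Receive the slate $S_t$, with indicator vector $x_t$.
> 2. For each $i\in S_t$, let $G(c)=\langle V_i,\varphi(x_t,c)\rangle$.
>    - If $G(0)\ge0$, set $c_{ti}=0$.
>    - Otherwise, if $G(1)\le0$, set $c_{ti}=1$.
>    - Otherwise, bisect $[0,1]$ toward a root of $G$, and let $c_{ti}$ be the first midpoint with $|G(c_{ti})|\le1$.
> 3. Announce the distribution $h_t(S_t)$ proportional to $(c_{ti})_{i\in S_t}$. If this vector is zero, announce the uniform distribution.
> 4. Observe $y_t$. For each $i\in S_t$, add $(c_{ti}-\mathbf 1[y_t=i])\,\varphi(x_t,c_{ti})$ to $V_i$.

**Theorem 5.** *Let $\varepsilon,\delta\in(0,1)$, $N=\lceil6(k+1)n/\varepsilon\rceil$ and $T\ge N^{4D}\ln(e/\delta)$. For every $k$-MNL and every adaptive rule for choosing slates, Algorithm 1 satisfies $e_T\le\varepsilon$ with probability at least $1-\delta$. Each round takes $n^{O(D)}\,\mathrm{polylog}(T)$ bit operations.*

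*Proof.* Fix an item $i$, and write $y_{ti}=\mathbf 1[y_t=i]$. Until we sum over items, all sums range over the rounds $t\le T$ with $i\in S_t$.

Each case of Step 2 ensures that $(c_{ti}-y_{ti})\,G(c_{ti})\le1$ for both possible values of $y_{ti}$. The entries of $\varphi$ lie in $[0,1]$, so an update increases $\|V_i\|_2^2$ by at most $2+d\le2d$. After $T$ rounds,

$$\|V_i\|_2\le\sqrt{2dT}.$$

Set $\gamma=\varepsilon/(6n)$ and $L=3N^D$. Let $\Psi$ be the certificate for $f_i$ from Theorem 4, and write $\Psi_t=\Psi(x_t,c_{ti})$. Summing (2) gives

$$\sum_t|c_{ti}-f_i(S_t)|\le3\gamma T+\sum_t(c_{ti}-y_{ti})\Psi_t+\sum_t\big(y_{ti}-f_i(S_t)\big)\Psi_t. \tag{8}$$

The first sum on the right is the inner product of $V_i$ with the coefficient vector of $\Psi$. It is therefore at most $L\sqrt{2dT}$.

For the second sum, note that $\Psi_t$ is determined before $y_t$ is drawn. The terms are thus martingale differences bounded by $L$. By Azuma's inequality, their sum is at most $L\sqrt{2T\ln(n/\delta)}$ with probability at least $1-\delta/n$.

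We next account for Step 3. Let $c_t=(c_{ti})_{i\in S_t}$. Then

$$\|h_t(S_t)-c_t\|_1=\big|1-\|c_t\|_1\big|\le\|c_t-f(S_t)\|_1,$$

and so $\mathrm{TV}(h_t(S_t),f(S_t))\le\|c_t-f(S_t)\|_1$.

Now sum (8) over all items and take a union bound. With probability at least $1-\delta$,

$$e_T\le\frac\varepsilon2+\frac{3nN^D\big(\sqrt{2d}+\sqrt{2\ln(n/\delta)}\big)}{\sqrt T}.$$

Both $d$ and $\ln(n/\delta)$ are at most $N^D\ln(e/\delta)$. The last term is therefore at most $9nN^{-D/2}\le9n/N^2\le\varepsilon/2$.

It remains to bound the running time. Every entry of $V_i$ has absolute value at most $T$, so $G$ is $DdT$-Lipschitz on $[0,1]$. The bisection starts with $G(0)<0<G(1)$, and hence stops after $O(\log(DdT))$ steps. Each forecast is a dyadic rational with that many bits. Every entry of $V_i$ then has $O(D\log(DdT))$ bits, and exact arithmetic takes the stated time. ∎

The algorithm does not need to know $\varepsilon$ or $\delta$. Moreover, the forecast $c_{ti}$ uses only the slates and the past bits $y_{si}$. The bound (8) thus applies to a seller who sees the slates but observes only the sales of its own product.

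## 5 Passive Learning

We now turn to i.i.d. slates. We first consider prediction, and then the stronger goal of returning a mixture.

### 5.1 Predicting Choice Probabilities

The state of Algorithm 1 before round $t$ defines a predictor $h_t$ on *all* slates, through Steps 2 and 3. We average these predictors, as in the usual online-to-batch conversion [3].

**Theorem 6.** *For every fixed $k$, the class of $k$-MNLs is efficiently learnable. The number of examples, the running time, and the time to evaluate the predictor are all at most*

$$(n/\varepsilon)^{2^{O(k^2)}}\,\mathrm{polylog}(2/\delta).$$

*Proof.* Take $N$ as in Theorem 5, and run Algorithm 1 on $T=\lceil N^{4D}\ln(e/\delta)\rceil$ examples. Store its states and return $\bar h=\frac1T\sum_th_t$.

The predictor $h_t$ depends only on the first $t-1$ examples. Hence the quantities

$$e_{\mathcal P}(h_t,f)-\mathrm{TV}\big(h_t(S_t),f(S_t)\big)$$

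are martingale differences in $[-1,1]$. By convexity, Azuma's inequality and Theorem 5, with probability at least $1-2\delta$,

$$e_{\mathcal P}(\bar h,f)\le\frac1T\sum_te_{\mathcal P}(h_t,f)\le e_T+\sqrt{\frac{2\ln(1/\delta)}T}\le2\varepsilon.$$

Replace $\varepsilon$ and $\delta$ by their halves. Training and evaluation each cost $T\,n^{O(D)}\mathrm{polylog}(T)$ arithmetic operations on numbers of polynomial length. ∎

Because Theorem 4 allows arbitrary nonnegative coefficients, it covers two related models. One is the sparse mixture of rankings studied in [10]. The other is the mixture of Plackett–Luce models, observed through top-$\ell$ lists.

**Corollary 7.** *(i) Theorems 5 and 6 hold for every pointwise limit of $k$-MNLs. This includes every mixture of $k$ deterministic rankings.*

*(ii) Suppose that slates have at least $\ell$ items, and that each response lists the first $\ell$ of them in the random ranking of Section 3. Then Theorems 5 and 6 hold for predicting this list, with $n$ replaced by $n^\ell$.*

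*Proof.* (i) Fix an item $i$. The certificates of the approximating mixtures lie in a bounded subset of a finite-dimensional space, so a subsequence converges. The limit satisfies (2) for the limiting $f_i$ on every slate containing $i$, with the same bounds on degree and norm. The proofs use nothing else about $f$. A ranking that puts item $l$ in position $\pi(l)$ is the limit, as $M\to\infty$, of the MNL with weights $M^{-\pi(l)}$.

(ii) A list $(i_1,\dots,i_\ell)$ of distinct items of the slate has probability

$$\sum_{j=1}^k\alpha_j\prod_{s=1}^{\ell}\frac{\theta_{ji_s}}{\sum_{l\notin\{i_1,\dots,i_{s-1}\}}\theta_{jl}x_l}.$$

The reciprocal of each summand is at least one. It is also a linear form with nonnegative coefficients in the $n^\ell$ Boolean variables $x_{l_1}\cdots x_{l_\ell}$. Run Algorithm 1 on these variables, with one forecaster for each of the at most $n^\ell$ lists. The proofs are unchanged. ∎

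We next show that the exponent in Theorem 6 cannot be independent of $k$. Both of our lower bounds use mixtures of rankings, through the following observation.

**Lemma 8.** *Suppose that an algorithm learns $k$-MNLs to error $\varepsilon$ with probability $0.99$ from at most $T$ examples. Given examples from a mixture $f^\circ$ of $k$ rankings, it returns $h$ with $e_{\mathcal P}(h,f^\circ)\le2\varepsilon$ with probability at least $0.98$.*

*Proof.* Choose a $k$-MNL $f$ with $\mathrm{TV}(f(S),f^\circ(S))\le\min(\varepsilon,0.01/T)$ for every $S$. Samples of size $T$ from the two models are within $0.01$ in total variation. Also, $e_{\mathcal P}(h,f^\circ)\le e_{\mathcal P}(h,f)+\varepsilon$. ∎

We use the following assumption on Goldreich's generator [12], in the form adopted by Daniely and Vardi [9].

**Assumption (Local generators with polynomial stretch).** For every $s>1$, there are an integer $r$ and a predicate $Q:\{0,1\}^r\to\{0,1\}$ with the following property. Draw a uniform seed $\sigma\in\{0,1\}^q$, and draw $q^s$ independent uniform ordered $r$-tuples $e$ of distinct elements of $[q]$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $Q(\sigma_e)$ from uniform bits with advantage greater than $1/3$.

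**Theorem 9.** *Under this assumption, for every integer $s\ge1$ there is a $k$ such that no polynomial-time algorithm learns $k$-MNLs with $\varepsilon=1/(100k)$ and $\delta=0.01$ from $O(n^s)$ examples. In particular, no learner runs in time $F(k,\varepsilon,\delta)\,n^{O(1)}$, for any function $F$.*

We give the proof in Appendix A.

### 5.2 Estimating Mixture Parameters

The true parameters cannot be recovered from arbitrary slates. For example, the uniform mixture of the weights $(\theta_l)$ and $(1/\theta_l)$ is uniform on every pair, whatever $\theta$ is (cf. [5]). One might still hope to find *some* parameters that predict well. We show that even this is intractable.

The reduction is from Betweenness. An instance consists of $m$ triples $(a,b,a')$ of distinct elements of $[n]$. The question is whether some linear order places $b$ between $a$ and $a'$ in every triple. This problem is NP-complete [23].

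**Theorem 10.** *Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner for $2$-MNLs returns a mixture of MNLs with explicitly listed rational parameters. This holds even if the output may have any number of components and all slates have at most three items.*

*Proof.* Given an instance, generate each example as follows. Choose a triple $(a,b,a')$ uniformly, and then choose one of the slates $\{a,b\}$, $\{b,a'\}$ and $\{a,b,a'\}$ uniformly. On a pair, return a uniform item. On the three-item slate, return a uniform item of $\{a,a'\}$.

Run the learner, within its time bound, with $\varepsilon=1/(48m)$ and $\delta=0.01$. If it returns a mixture $h$, sample a ranking from $h$ as in Section 3. This takes polynomial time if we allow a sampling error of $0.01$ in total variation. Accept only if the ranking satisfies every triple. An unsatisfiable instance is never accepted.

Suppose that an order $\pi$ satisfies the instance. The examples then come exactly from the uniform mixture $f^\circ$ of $\pi$ and its reverse. By Lemma 8, with probability at least $0.98$ we have $e_{\mathcal P}(h,f^\circ)\le2\varepsilon$. On this event, the total variation errors of the $3m$ slates, counted with multiplicity, sum to at most $6m\varepsilon=1/8$.

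A ranking places $b$ between $a$ and $a'$ precisely when $b$ precedes exactly one of them. Under $h$, this has probability

$$h_b(\{a,b\})+h_b(\{b,a'\})-2h_b(\{a,b,a'\}).$$

The same expression for $f^\circ$ equals one. Each triple therefore fails with probability at most twice the sum of the errors on its three slates. By a union bound, some triple fails with probability at most $1/4$.

We thus accept with probability at least $0.98\cdot0.74>1/2$, which places Betweenness in RP. ∎

Theorems 6 and 10 parallel a classical fact about two-term DNF formulas, which are easy to predict but hard to learn in their own representation [8]. For mixtures of MNLs, the hardness remains however many extra components the learner uses.

## 6 Conclusion

Mixtures of any fixed number of MNLs can be learned in polynomial time from single choices on arbitrary slates, with no conditions on their parameters. Under standard assumptions, such a learner must output something other than a mixture, and its exponent must grow with the number of components.

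Our bound is far from practical, and we have not determined the correct exponent. Theorem 6 gives $2^{O(k^2)}$, while Theorem 9 shows only that the exponent is unbounded. Our algorithm treats each item separately, so using the identity of the chosen item across forecasters may help to narrow this gap. Two further questions are whether the result survives misspecification of the model, and whether it extends to mixtures of richer models such as nested logits [4].

## A: Proof of Theorem 9

We follow the approach of [9], in which a learner predicts a fresh output of the generator. The additional difficulty is that each example reveals a chosen item, which we must simulate without knowing the seed.

Suppose that the claim fails for some $s$. Take $r$ and $Q$ from the assumption for stretch $s+1$, and let $k=2^r$. The items are the pairs $(p,v)\in[r]\times[q]$ together with two items $o_0$ and $o_1$, so $n=rq+2$. A tuple $e=(v_1,\dots,v_r)$ corresponds to the slate

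$$S_e=\{(1,v_1),\dots,(r,v_r),o_0,o_1\}.$$

Let $\mathcal P$ be the distribution of $S_e$ for a uniform tuple $e$ of distinct elements.

Given a seed $\sigma$, define one ranking for each $z\in\{0,1\}^r$. It begins with all items $(p,v)$ such that $\sigma_v\ne z_p$, in lexicographic order. The item $o_{Q(z)}$ comes next, followed by all remaining items. Let $f^\circ$ be the uniform mixture of these $k$ rankings.

On $S_e$, the ranking with $z=\sigma_e$ chooses $o_{Q(\sigma_e)}$. Every other ranking chooses $(p,v_p)$, where $p$ is the first position at which $z$ differs from $\sigma_e$. Therefore $f^\circ(S_e)$ gives probability $2^{-p}$ to $(p,v_p)$ for each $p\in[r]$, and probability $1/k$ to $o_{Q(\sigma_e)}$. We can sample from this distribution knowing only $e$ and the bit $Q(\sigma_e)$.

The distinguisher receives $q^{s+1}$ tuples, each with a bit. It holds out the last tuple and converts the others into examples by the rule above, using the given bits in place of $Q(\sigma_e)$. For large $q$, this supplies the $O(n^s)$ examples that the learner needs. The distinguisher runs the learner and evaluates its output $h$ on the held-out slate, enforcing the time bounds for both. It guesses a bit $b$ that maximizes the predicted probability of $o_b$, or guesses $0$ if a time bound is exceeded. It accepts if the guess equals the held-out bit.

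If the bits are uniform, the guess is independent of the held-out bit, and the distinguisher accepts with probability $1/2$.

If the bits come from the generator, Lemma 8 gives $e_{\mathcal P}(h,f^\circ)\le2\varepsilon$ with probability at least $0.98$. Under $f^\circ$, the probabilities of $o_0$ and $o_1$ differ by $1/k$. A wrong guess therefore implies total variation error at least $1/(2k)$ on the held-out slate. That slate is independent of the seed and the training examples, so Markov's inequality bounds the probability of a wrong guess by

$$0.02+2k\cdot2\varepsilon=0.06.$$

The advantage is at least $0.94-0.5>1/3$, which contradicts the assumption. ∎
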